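# Least-Squares Neural Network (LSNN) Method for Linear Advection-Reaction Equation: Sharp Rates for Rough Inflow Data and Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu proved an a priori estimate for the least-squares ReLU neural network (LSNN) method for planar problems with a piecewise constant advection direction and a non-constant jump across one interface. Their estimate gives no rate in the number $n$ of neurons. We remove the assumption that the solution is piecewise smooth and determine the worst-case rate in the graph norm, up to logarithms, in every dimension $d\ge2$ and for every sufficiently large fixed depth. The coefficients are piecewise $C^s$ with $s\ge1$. The inflow data may be any bounded function of bounded variation, or may jump across a fractal set. For data of bounded variation, the rate is $n^{-\min\{(s+1)/2,\,2\}}$ in the plane and has three regimes in $s$ when $d\ge3$.

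## 1. Introduction

An advection-reaction equation carries the singularities of its inflow data along streamlines without smoothing them. Data of bounded variation (BV) can therefore produce a dense family of curved interfaces, and the reaction term makes the jump vary along each of them.

The LSNN method of Cai, Chen, and Liu [2] minimizes a least-squares functional (see [9]) over ReLU neural network (NN) functions. Cai, Choi, and Liu analyzed constant jumps in [3] and non-constant jumps in [4]. The main theorem of [4] states that, for depth at least $\lceil\log_2(d+1)\rceil+1$ and sufficiently large $n$,

$$|||u-u_N|||_\beta\le C\Big(\sqrt{\varepsilon_2}+\sqrt{\varepsilon_3}+\inf_v|||\hat u-v|||_\beta\Big).$$

Here $\hat u$ is the continuous part of the solution and $v$ ranges over networks built from the remaining neurons. The proof treats $d=2$, a piecewise constant advection direction, and one interface. It does not estimate the infimum or relate the tolerances $\varepsilon_2,\varepsilon_3$ to $n$.

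Rates are known in norms without derivatives for piecewise smooth functions [17], for Besov classes [19, 21], and for transport solutions [7, 14]. They do not control the LSNN error, which contains the derivative along the flow. Recent work on residual minimization treats convergence of tanh networks for transport control problems [18], a flux formulation in a weaker norm [23], and scalar conservation laws with shocks [5]. We know of no earlier sharp graph-norm rate for general BV data.

This paper proves that the worst-case LSNN error is $n^{-\kappa}$ up to logarithms, with an explicit exponent (Theorems 3.3 and 3.4). For bounded BV data and piecewise $C^s$ coefficients,

$$\kappa=\min\Big\{\frac{s+1}2,\,2\Big\}\quad(d=2),\qquad
\kappa=\begin{cases}\dfrac{s}{(d-2)s+1},&1\le s\le\frac{d-1}{d-2},\\[2mm] \dfrac sd,&\frac{d-1}{d-2}\le s\le\frac d{d-2},\\[2mm] \dfrac1{d-2},&s\ge\frac d{d-2}\end{cases}\quad(d\ge3).\tag{1.1}$$

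To obtain the upper bound, we split the inflow data by scale and amplitude. Each part is composed with its own approximate flow map, which is resolved only near the streamlines that carry that part. A commutator estimate shows that the derivative along the flow costs no order of smoothness. For the lower bound, we show that a network with a small residual must encode the velocity near these streamlines.

Several ingredients are borrowed. Composition with the flow appears in [7, 14], and multiscale thresholding in [6, 19, 21]. The commutator is that of Friedrichs and DiPerna–Lions [11, 10]. The network building blocks come from [8, 12, 15, 20, 22], and pseudo-dimension is used for lower bounds in [16, 19].

Section 2 describes the method. Section 3 contains the error estimates, Section 4 gives examples, and Section 5 concludes. The network construction is in the Appendix.

## 2. Problem formulation and the LSNN method

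Let $\Omega\subset(0,1)^d$, $d\ge2$, be a Lipschitz domain with outward normal $\mathbf n$. For a velocity field $\beta$, put $\Gamma_-=\{x\in\partial\Omega:\beta\cdot\mathbf n<0\}$ and $v_\beta=\beta\cdot\nabla v$. The problem is

$$u_\beta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-.\tag{2.1}$$

With $\|\cdot\|_0$ the norm of $L^2(\Omega)$, define

$$|||v|||_\beta^2=\|v\|_0^2+\|v_\beta\|_0^2,\qquad \|v\|_{-\beta}^2=\int_{\Gamma_-}|\beta\cdot\mathbf n|\,v^2,\qquad \|v\|_*=|||v|||_\beta+\|v\|_{-\beta}.$$

Let $\sigma(t)=\max\{t,0\}$. Denote by $\mathcal M(L,n)$ the ReLU NN functions $\mathbb R^d\to\mathbb R$ of depth $L$, that is, with $L-1$ hidden layers, having at most $n$ hidden neurons in total. The LSNN method minimizes

$$\mathcal L(v)=\|v_\beta+\gamma v-f\|_0^2+\|v-g\|_{-\beta}^2$$

over $\mathcal M(L,n)$. Since a minimizer need not exist, we let $u_N\in\mathcal M(L,n)$ be any function with

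$$\mathcal L(u_N)\le\inf_{v\in\mathcal M(L,n)}\mathcal L(v)+n^{-4}.\tag{2.2}$$

We use two known properties of networks.

**Proposition 2.1** ([8, Theorem 3.1]; see also [21, Lemma 4.2]). *On a compact interval, every univariate continuous piecewise linear (CPWL) function with at most $m^2$ breakpoints is a ReLU NN function with two hidden layers and at most $Cm$ neurons.*

**Proposition 2.2** (see [1, 13]). *Let $2\le L\le n$ and $0<\varrho\le1/2$, and clip the members of $\mathcal M(L,n)$ to the range $[-1,1]$. A family of such functions with pairwise $L^1((0,1)^d)$ distances greater than $\varrho$ has at most $\exp\big(C_dL^2n^2\log n\,\log(1/\varrho)\big)$ members.*

Indeed, $\mathcal M(L,n)$ lies in one architecture with $W\le C_dLn^2$ parameters. Its pseudo-dimension $V$ is at most $CWL\log W$ by [1], and clipping does not increase it. By [13], the packing number is at most $e(V+1)(4e/\varrho)^V$.

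## 3. Error estimates

Write $D=d-1$ and $x=(t,y)\in\mathbb R\times\mathbb R^D$. Fix $s\ge1$, $0<\alpha\le1$, and $M\ge2$. Constants $c,C>0$ depend only on $d,s,\alpha,M$. We write $C^s$ for the Hölder space, with the convention $C^s=W^{s,\infty}$ for integer $s$. Thus $s=1$ means Lipschitz.

**(A1)** There are numbers $0=t_0<\dots<t_{\bar p}=1$ with $\bar p\le M$ such that, on each slab $t_{p-1}<t<t_p$, the coefficients $\beta,\gamma,f$ agree with functions $\beta^p,\gamma^p,f^p$. The components of these functions have $C^s(\mathbb R^d)$ norm at most $M$, and $\beta_1^p\ge1/M$.

Write $\beta=\beta_1(1,b)$ and $\mathcal D=\partial_t+b\cdot\nabla_y$, so that $v_\beta=\beta_1\mathcal Dv$. Integration along streamlines defines Lipschitz functions $\Psi,a,w$ on $[0,1]\times\mathbb R^D$ by

$$\Psi_\beta=0,\qquad a_\beta+\gamma a=0,\qquad w_\beta+\gamma w=f,\qquad(\Psi,a,w)|_{t=0}=(y,1,0).$$

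The vector $\Psi(x)$ labels the streamline through $x$. The map $x\mapsto(t,\Psi(x))$ is bi-Lipschitz with constant $C$.

**(A2)** $\int_{\Gamma_-}|\beta\cdot\mathbf n|\,F(\Psi)\le M\int_{\mathbb R^D}F$ for every Borel function $F\ge0$.

**(A3)** $g=w+a\,G(\Psi)$ on $\Gamma_-$, where $G$ is supported in $[-M,M]^D$ and

$$\|G\|_\infty\le M,\qquad\|G(\cdot+z)-G\|_{L^1}\le M|z|^\alpha\quad(z\in\mathbb R^D).\tag{3.1}$$

Let $\mathcal P$ be the class of problems satisfying (A1)–(A3). If $\Gamma_-\subset\{t=0\}$, then (A2) is automatic and $G$ is simply an extension of $g$. For $\alpha=1$, condition (3.1) says that $G\in BV\cap L^\infty$. For $\alpha<1$, it admits indicator functions of sets with fractal boundary.

The solution of (2.1) is

$$u=w+a\,G(\Psi).\tag{3.2}$$

By (A2) and a change of variables, every $F\in L^2(\mathbb R^D)$ satisfies

$$F(\Psi)_\beta=0,\qquad\|F(\Psi)\|_*\le C\|F\|_{L^2}.\tag{3.3}$$

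Define $\nu(\lambda)=1+(D-2\alpha)\lambda$ and

$$\theta=\max_{\frac1{2\alpha}\le\lambda\le\frac1\alpha}\ \max\Big\{\nu(\lambda),\ \min\Big\{\nu(\lambda)+\frac\lambda s,\ \frac{d\lambda}s\Big\}\Big\},\qquad\kappa=\frac1\theta.\tag{3.4}$$

Since $\theta\ge\nu(1/(2\alpha))\ge1/2$, we have $\kappa\le2$. The following approximation theorem is proved in the Appendix.

**Theorem 3.1.** *There is $L_0=L_0(d,s,\alpha,M)$ such that, for every problem in $\mathcal P$, every $L\ge L_0$, and every $n\ge4L$, some $v\in\mathcal M(L,n)$ satisfies*

$$\|u-v\|_*\le C(\log n)^Cn^{-\kappa}.$$

**Remark 3.2.** If $D\ge2\alpha$, all terms in (3.4) are nondecreasing in $\lambda$, so

$$\theta=\frac1\alpha\max\Big\{D-\alpha,\ \min\Big\{D-\alpha+\frac1s,\ \frac ds\Big\}\Big\}.\tag{3.5}$$

If $d=2$ and $\alpha=1$, then $\nu=1-\lambda$ has maximum $1/2$. The inner minimum in (3.4) is largest at $\lambda=s/(s+1)$, where it equals $2/(s+1)$. These computations give (1.1).

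**Theorem 3.3.** *Under the assumptions of Theorem 3.1, every $u_N$ satisfying (2.2) obeys*

$$|||u-u_N|||_\beta\le C(\log n)^Cn^{-\kappa}.$$

*Proof.* The field $(1,b)$ has bounded divergence, because its first component does not jump across the planes $t=t_p$. For Lipschitz $z$, Green's formula gives

$$\int_\Omega\frac{e^{-\mu t}}{\beta_1}z(z_\beta+\gamma z)=\frac12\int_{\partial\Omega}\frac{e^{-\mu t}}{\beta_1}z^2\,\beta\cdot\mathbf n+\int_\Omega e^{-\mu t}z^2\Big(\frac{\mu-\operatorname{div}_yb}2+\frac\gamma{\beta_1}\Big).$$

Choose $\mu\le C$ so that the last bracket is at least one. The Cauchy–Schwarz inequality then bounds $\|z\|_0$, and hence also $\|z_\beta\|_0$:

$$|||z|||_\beta^2\le C\big(\|z_\beta+\gamma z\|_0^2+\|z\|_{-\beta}^2\big).$$

Approximating $G$ in $L^2$ by smooth functions and using (3.3) extends this to $z=u-v$ for any network $v$. Thus $c|||u-v|||_\beta^2\le\mathcal L(v)\le C\|u-v\|_*^2$. Consequently, for every depth,

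$$|||u-u_N|||_\beta\le C\inf_{v\in\mathcal M(L,n)}\|u-v\|_*+Cn^{-2}.\tag{3.6}$$

Theorem 3.1 completes the proof. ∎

The next result shows that the exponent is optimal, even if the depth grows like a power of $\log n$. It places no restriction on the weights.

**Theorem 3.4.** *For $2\le L\le n$, there is a problem in $\mathcal P$ on $\Omega=(0,1)^d$ such that*

$$\inf_{v\in\mathcal M(L,n)}|||u-v|||_\beta\ge c\,(Ln\log n)^{-\kappa}.$$

*Proof.* Let $\lambda$ attain the maximum in (3.4). Define $\delta$ by $\delta^{-\theta}=C_*(Ln\log n)^2$, where $C_*$ is a large constant chosen last. Put

$$\varepsilon=\delta^\lambda,\qquad A=\delta\varepsilon^{-\alpha},\qquad N_*=\delta^{-\nu(\lambda)}=\varepsilon^{\alpha-D}/A.$$

Then $\varepsilon^\alpha\le A\le1$, $1\le N_*\le\varepsilon^{-D}$, and $A^2N_*\varepsilon^D=\delta$.

Take $N$ disjoint cubes $\xi_i+\varepsilon(0,1)^D$ in $(0,1)^D$, with $cN_*\le N\le N_*$. For a fixed nonzero $\varphi\in C_c^\infty((0,1)^D)$, set

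$$G(y)=A\sum_{i=1}^N\pm\varphi\big((y-\xi_i)/\varepsilon\big).\tag{3.7}$$

We have $\|G(\cdot+z)-G\|_{L^1}\le C\|\varphi\|_{C^1}\varepsilon^\alpha\min\{1,|z|/\varepsilon\}$. So (3.1) and $|G|\le1$ hold if $\varphi$ is small. The total volume $\mu=N\varepsilon^D$ of the cubes satisfies $A^2\mu\asymp\delta$.

In each of the two cases below, we construct problems indexed by $\omega\in\{\pm1\}^P$, where $P\asymp\delta^{-\theta}$. All have $\gamma=f=0$, inflow boundary $\{t=0\}$, and data of the form (3.7). Suppose each solution $u^\omega$ has a network approximation with graph-norm error at most $\mathcal E$. It suffices to prove $\mathcal E\ge c\sqrt\delta$.

Clipping the networks to $[-1,1]$ does not increase their errors, since $|u^\omega|\le1$ and $u^\omega$ is constant along streamlines. By the Varshamov–Gilbert bound, there are at least $2^{P/8}$ indices that differ pairwise in at least $P/8$ places. For large $C_*$, Proposition 2.2 yields two of them, $\omega$ and $\omega'$, whose clipped networks satisfy

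$$\|v-v'\|_{L^1}\le\varrho:=\delta^{2+1/\alpha}.\tag{3.8}$$

*Case 1: $\theta=\nu(\lambda)$.* Take $\beta=(1,0,\dots,0)$ and $P=N$, and let $\omega$ give the signs in (3.7). Then

$$c\sqrt\delta\le\|u^\omega-u^{\omega'}\|_0\le2\mathcal E+\sqrt{2\varrho},$$

which proves the claim.

*Case 2: $\theta=\min\{\nu(\lambda)+\lambda/s,\ d\lambda/s\}$.* Put $h=8\varepsilon^{1/s}\ge8\varepsilon$. Choose $T\asymp\min\{N_*,h^{-D}\}$ disjoint cubes $Q\subset(0,1)^D$ of side $h$. Distribute the $\varepsilon$-cubes equally among their middle halves. This is possible with $N\asymp N_*$ because $N_*\le\varepsilon^{-D}$. Use plus signs in (3.7).

Each tube $(0,1)\times Q$ contains $\lfloor1/h\rfloor$ disjoint cubes of side $h$. In total there are $P=T\lfloor1/h\rfloor\asymp\delta^{-\theta}$ of them. On the $k$th, let $\phi_k$ be a rescaled copy of a fixed bump $\phi^0(t)\phi^1(y)\in C_c^\infty((0,1)^d)$. We take both factors nonzero with values in $[0,1]$, and $\phi^1=1$ on the middle half. Define

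$$\beta^\omega=(1,b^\omega,0,\dots,0),\qquad b^\omega=c_1\varepsilon\sum_k\omega_k\phi_k.$$

Assumption (A1) holds for small $c_1$, since $\varepsilon\le h^s$. Streamlines move by at most $c_1\varepsilon$ in $y$, so

$$|u^\omega(t,y)-G(y)|\le Cc_1A.\tag{3.9}$$

Let $\partial=\partial/\partial y_1$ and $\mathcal K=\{k:\omega_k\ne\omega_k'\}$. Introduce the test functions

$$\psi=\frac\varepsilon A\,\partial G\sum_{k\in\mathcal K}\omega_k\phi_k,\qquad q=(b^\omega-b^{\omega'})\psi=\frac{2c_1\varepsilon^2}A\,\partial G\sum_{k\in\mathcal K}\phi_k^2.$$

They are supported in a compact subset of $\Omega$ of measure at most $\mu$, and

$$|\psi|\le C,\qquad|\nabla\psi|\le C/\varepsilon,\qquad|\partial q|\le Cc_1.$$

Because $|\mathcal K|\ge P/8$, we have $-\int G\,\partial q=\int q\,\partial G\ge c\,c_1A\mu$. By (3.9), replacing $G$ with $u^\omega$ in the first integral changes it by at most $Cc_1^2A\mu$. Fixing $c_1$ small gives

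$$\Big|\int u^\omega\,\partial q\Big|\ge cA\mu.$$

On the other hand, integration by parts gives

$$-\int v\,\partial q=\int\psi\,v_{\beta^\omega}-\int\psi\,v'_{\beta^{\omega'}}+\int(v-v')\operatorname{div}(\psi\beta^{\omega'}).$$

By (3.8), the right side is at most $C\mathcal E\sqrt\mu+C\varrho/\varepsilon$ in absolute value. Also $|\int(u^\omega-v)\partial q|\le C\mathcal E\sqrt\mu$. Hence

$$cA\mu\le C\mathcal E\sqrt\mu+C\varrho/\varepsilon.$$

Since $\varrho/\varepsilon\le\delta^2$ and $A\mu\ge c\delta$, we conclude that $\mathcal E\ge cA\sqrt\mu\ge c\sqrt\delta$. ∎

For comparison with [4] at the same depth, we record an elementary estimate that uses transition layers as in [2–4]. Its rate is not claimed to be optimal.

**Proposition 3.5.** *Let $d=2$, $\alpha=1$, $L\ge3$, and $n\ge4L$. Then $|||u-u_N|||_\beta\le Cn^{-1/2}$ for every problem in $\mathcal P$.*

*Proof.* Let $y=Y(t,\xi)$ be the streamline with label $\xi$, and put $U(t,\xi)=u(t,Y(t,\xi))$. Along streamlines, $a$ and $w$ solve linear ordinary differential equations whose coefficients are Lipschitz in $\xi$. Hence, for the right-continuous representative of $G$, the map $\xi\mapsto U(\cdot,\xi)\in W^{1,\infty}(0,1)$ has variation at most $C$ on a bounded interval containing $\Psi(\bar\Omega)$. Choose a partition $\xi_0<\dots<\xi_m$ of this interval with variation at most $C/m$ on each open subinterval.

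Take a mesh in $t$ of size at most $1/m$, with $O(m)$ nodes including all $t_p$. Let $Y_j$ be the CPWL interpolant of $Y(\cdot,\xi_j)$. Let $U_j$ be that of $U(\cdot,\xi)$ for some $\xi\in(\xi_j,\xi_{j+1})$. Second derivatives in $t$ are bounded on each slab, so both interpolation errors are at most $C/m$ in $W^{1,\infty}$.

Put $U_{-1}=0$, $\Delta_j=U_j-U_{j-1}$, and $r_j=\|\Delta_j\|_{W^{1,\infty}}$. Then

$$\sum_jr_j\le C,\qquad\Big\|u-\sum_j\Delta_j(t)\mathbf 1_{\Psi>\xi_j}\Big\|_*\le C/m.$$

Define $Z_j=mr_j(y-Y_j(t))$ and $v_j=\sigma(Z_j+\Delta_j)-\sigma(Z_j)$. Outside a layer $|\Psi-\xi_j|\le C/m$, we have $v_j=\Delta_j\mathbf 1_{\Psi>\xi_j}$. Inside it, $|b-Y_j'|\le C/m$, so $|v_j|+|(v_j)_\beta|\le Cr_j$. By (3.3), $\|u-\sum_jv_j\|_*\le Cm^{-1/2}$.

The sum $\sum_jv_j$ has two hidden layers and $O(m)$ neurons, because all $Y_j$ and $\Delta_j$ share their knots. Each further layer costs two neurons. Apply (3.6) with $m\asymp n$. ∎

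## 4. Examples

These examples apply the theorems; no computations are reported.

### 4.1. A problem with a piecewise constant advection velocity field

In the fourth test problem of [4], the velocity jumps across a diagonal of the square and crosses it transversally. An affine change of coordinates turns this diagonal into $t=1/2$. Each streamline enters once, and $G$ is piecewise smooth with one jump. Thus (A1)–(A3) hold with $\alpha=1$ and any $s$. The full error, including the continuous part, is $O(n^{-1/2})$ with three layers and $O(n^{-2}(\log n)^C)$ with $L_0$ layers.

### 4.2. A problem with dense interfaces

Let $\Omega=(0,1)^2$ with inflow only at $t=0$, and take $\gamma=1$ and $f=0$. Let $g=\sum_j2^{-j}\mathbf 1_{y>q_j}$, where the $q_j$ enumerate the rationals in $(0,1)$. The solution has non-constant jumps on a dense set of streamlines. Up to logarithms, Theorem 3.3 gives the rate $n^{-1}$ for a Lipschitz velocity and $n^{-2}$ for a $C^3$ velocity.

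### 4.3. A problem with a fractal interface ($d=3$)

Let $g$ be the indicator function of a Koch snowflake in the inflow face $t=0$. Then (3.1) holds with $\alpha=2-\log4/\log3$. Formula (3.5) gives $\kappa=\alpha/(3-\alpha)\approx0.326$ for $s=1$, and $\kappa=\alpha/(2-\alpha)\approx0.585$ for $s\ge3/(2-\alpha)$.

## 5. Conclusion

The LSNN method converges at an algebraic rate in the graph norm without any piecewise smooth structure of the solution. Formula (3.4) gives the optimal worst-case exponent. Its two terms measure the cost of resolving the inflow data and the cost of resolving the velocity near the streamlines that carry the data.

We have not determined the power of the logarithm or the least admissible depth $L_0$. The estimates concern the exactly integrated functional, so quadrature and training errors are not included.

## Appendix. The proof of Theorem 3.1

Let $n\ge2$ and $\ell=\log(4n)$. The maps below act between Euclidean spaces of bounded dimension and may depend on $n$ and on the problem. Let $Q_k$ denote the cube $[-n^k,n^k]^p$ in the domain $\mathbb R^p$ of the map.

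Call $F$ *realizable* if, for every $k\ge1$, there is $C_k$, depending only on $k,d,s,\alpha,M$, such that:

- $\|F\|_{W^{1,\infty}(Q_k)}\le n^{C_k}$;
- some network $v$ of depth at most $C_k$, with at most $n\ell^{C_k}$ neurons, satisfies $\|F-v\|_{W^{1,\infty}(Q_k)}\le n^{-k}$.

Call $F$ *regular* if, in addition, $\|F\|_{W^{2,\infty}(Q_k)}\le n^{C_k}$.

Networks can be placed in parallel and padded using $t=\sigma(t)-\sigma(-t)$. So tuples of realizable maps are realizable. The same holds for linear combinations of at most $\ell^C$ maps that are realizable with common constants, if the coefficients are bounded by $n^C$.

**Lemma A.1.**

(a) *If $F$ is regular and $H$ is realizable, then $F\circ H$ is realizable.*

(b) *The product of two realizable functions is realizable.*

(c) *Let $\varphi$ be an even regular function supported in $[-R,R]$, where $R\le\ell^C$ is an integer. Let $\Lambda\subset\mathbb Z^p\cap[-n^C,n^C]^p$ have at most $n^2\ell^C$ elements, and let $|c_j|\le n^C$. Then $\sum_{j\in\Lambda}c_j\prod_{i=1}^p\varphi(x_i-j_i)$ is regular.*

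(d) *A function $\varphi\in C^\infty(\mathbb R)$ supported in $[-\ell^C,\ell^C]$, with each derivative bounded independently of $n$, is regular.*

*Proof.* (a) Given $k$, fix a cube $Q_{k'}$ containing the unit neighborhood of $H(Q_k)$. Let the networks $v$ and $z$ approximate $F$ and $H$ within $n^{-k''}$, where $k''\ge k,k'$. Write

$$F\circ H-v\circ z=(F\circ H-F\circ z)+(F-v)\circ z.$$

Use the $W^{2,\infty}(Q_{k'})$ bound of $F$ for the first term, and multiply Lipschitz constants for the second. Both terms have $W^{1,\infty}(Q_k)$ norm at most $n^{C'-k''}$, with $C'$ independent of $k''$. Take $k''$ large.

(b) On $[0,1]$, the zigzag $z_j(t)=\operatorname{dist}(n^jt,2\mathbb Z)$ is the $j$-fold composition of $z_1$, which needs $O(n)$ neurons. Let $q$ be the CPWL interpolant of $t(1-t)$ on the mesh $1/n$. Then

$$t-\sum_{j=0}^{k-1}n^{-2j}q(z_j(t))$$

is the interpolant of $t^2$ on the mesh $n^{-k}$. Its $W^{1,\infty}$ error is at most $2n^{-k}$. After rescaling, this shows that $t^2$ is regular. Now use (a) and polarization.

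(c) The derivative bounds are immediate. Splitting $\Lambda$ into $(4R)^p$ residue classes and translating, we may assume $\Lambda\subset4R\mathbb Z^p$. Put

$$\rho(t)=\operatorname{dist}(t,4R\mathbb Z),\qquad r(t)=t+R-\rho(t+R).$$

Both are realizable, by the zigzags in (b). If $\rho(t)\le R$, then $r(t)$ is the point of $4R\mathbb Z$ nearest to $t$.

Given $k$, choose an integer linear form $I$ that is injective on the lattice points of a box containing $\Lambda$ and the $R$-neighborhood of $Q_k$. Positional notation provides one with coefficients at most $n^{C_k}$. Let $T$ be the CPWL function with integer knots that equals $c_j$ at $I(j)$ for $j\in\Lambda$ and vanishes at all other integers. It has at most $3|\Lambda|$ breakpoints and polynomially bounded slopes, so it is realizable by Proposition 2.1. On $Q_k$, the required sum equals

$$T\big(I(r(x_1),\dots,r(x_p))\big)\prod_i\varphi(\rho(x_i)).$$

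The first factor is an exact composition of networks. Parts (a) and (b) finish the proof.

(d) The centered cardinal B-spline $B_m$ of odd degree $m\ge3$ is a linear combination of functions $\sigma(t-i)^m$, so it is regular by (b). Given $k$, take $m\ge k$. Spline quasi-interpolation on a mesh $1/(C_kn)$ approximates $\varphi$ within $n^{-k}/2$ in $W^{1,\infty}(\mathbb R)$. It uses at most $n\ell^{C_k}$ bounded coefficients, so (c) applies. ∎

Call a continuous function $z$ on $[0,1]\times\mathbb R^D$ *admissible* if, on each slab, it agrees with a function $z^p$ satisfying

$$\|z^p\|_{C^s(\mathbb R^d)}+\|\mathcal D^pz^p\|_{C^s(\mathbb R^d)}\le C,$$

where $\mathcal D^p$ is formed from $\beta^p$.

The functions $a$ and $w$ and the components of $\Psi-y$ are admissible. To see this, continue them from slab $p$ to $-1\le t\le2$ by solving their equations with the coefficients of that slab, and multiply by a cutoff in $t$. The flow of a $C^s$ field is $C^s$ for $s\ge1$, which bounds $z^p$. The equations themselves bound $\mathcal D^pz^p$.

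The full gradient of a $C^s$ function is generally approximated only to order $h^{s-1}$ at resolution $h$. The next lemma obtains order $h^s$ along the flow.

**Lemma A.2.** *Let $z$ be admissible and $n^{-C}\le h\le1$. Suppose that $E\subset[0,1]^d$ is covered by $Cn^2$ cubes of side $h$. Then there is a realizable $\tilde z$ with*

$$|z-\tilde z|\le C_0h^s\ \text{ on }E,\qquad|(z-\tilde z)_\beta|\le C_0h^s\ \text{ a.e. on }E.$$

*The constant $C_0$ does not depend on $E$ or on the number of covering cubes.*

*Proof.* Fix a real even kernel $K$ whose Fourier transform is a Gevrey cutoff of order two, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $\int K=1$, all higher moments vanish, and $|K^{(i)}(t)|\le C_ie^{-c\sqrt{|t|}}$. Write $K_h=h^{-1}K(\cdot/h)$.

Let $W^p$ be the convolution of $z^p$ with $K_h$ in each variable $y_i$. Let $V^p$ be the convolution of $W^p$ with $K_{c_0h}$ in $t$, where $c_0\le1$ is chosen below. We omit $p$ in the first two steps.

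*Step 1: the commutator.* Both $W$ and $V$ have the form $z*\mu$. Here the measure $\mu$ has mass one and vanishing higher moments, and $\int|\xi|^r\,d|\mu|\le C_rh^r$ uniformly in $c_0$. Taylor's theorem gives

$$|z*\mu-z|+|(\mathcal Dz)*\mu-\mathcal Dz|\le Ch^s.$$

Moreover, almost everywhere,

$$\mathcal D(z*\mu)(x)-(\mathcal Dz)*\mu(x)=\int\big(b(x)-b(x-\xi)\big)\cdot\nabla_yz(x-\xi)\,d\mu(\xi).$$

For $s=1$, the integrand is $O(|\xi|)$. For $s>1$, the first factor is $O(|\xi|)$ and equals a polynomial without constant term up to $O(|\xi|^s)$. The second factor equals a polynomial up to $O(|\xi|^{s-1})$. Their product is therefore a polynomial without constant term, up to $O(|\xi|^s+|\xi|^{2s})$. That polynomial integrates to zero. Hence

$$\|V-z\|_\infty+\|\mathcal D(V-z)\|_\infty+\|\mathcal D(W-z)\|_\infty\le Ch^s.\tag{A.1}$$

*Step 2: one extra order.* Put $Z=W-V$. Convolution with $K_{h/2}$ in $y_i$ leaves $Z$ unchanged, while convolution with $K_{2c_0h}$ in $t$ annihilates it. Thus

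$$\|\nabla_yZ\|_\infty\le Ch^{-1}\|Z\|_\infty,\qquad\|Z\|_\infty\le Cc_0h\|\partial_tZ\|_\infty.$$

Since $\partial_tZ=\mathcal DZ-b\cdot\nabla_yZ$, estimate (A.1) gives $\|Z\|_\infty\le Cc_0(h^{s+1}+\|Z\|_\infty)$. Fixing $c_0$ small, we obtain

$$\|Z\|_\infty\le Ch^{s+1},\qquad\|\nabla_yZ\|_\infty\le Ch^s.\tag{A.2}$$

*Step 3: joining the slabs.* Continuity of $z$ gives $W^p=W^{p+1}$ at $t=t_p$. By (A.2), the mismatch $J_p(y)=(V^p-V^{p+1})(t_p,y)$ satisfies $\|J_p\|_{W^{1,\infty}}\le Ch^s$. Let

$$\pi_p(t)=t_{p-1}+\sigma(t-t_{p-1})-\sigma(t-t_p)$$

be the projection onto $[t_{p-1},t_p]$, and set

$$V^*(t,y)=V^1(\pi_1(t),y)+\sum_{p\ge2}\big[V^p(\pi_p(t),y)-V^p(t_{p-1},y)\big].\tag{A.3}$$

This function is Lipschitz and equals $V^p+\sum_{i<p}J_i$ on slab $p$. By (A.1), it satisfies the asserted error bounds on all of $[0,1]^d$.

*Step 4: localization.* Put $\tau=c_0h/4$. The bounded function $V^p$ has spectrum in $[-1/(2\tau),1/(2\tau)]^d$. Poisson summation gives the sampling formula

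$$V^p(x)=\sum_{j\in\mathbb Z^d}V^p(\tau j)\prod_{i=1}^dK(x_i/\tau-j_i).$$

Let $R=\lceil\ell^3\rceil$, and let $\chi$ be a smooth even cutoff supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Replacing $K$ by $K\chi(\cdot/R)$ changes the sum and its gradient by at most $C\tau^{-1}e^{-c\sqrt R}\le Ch^s$.

For $x\in E$, formula (A.3) evaluates $V^p$ only on $E$ and on its projections to the planes $t=t_i$. These sets are covered by $Cn^2$ cubes of side $h$. Keep only the terms whose supports meet them; there are at most $Cn^2R^d$ such terms. The resulting sums are regular by Lemma A.1(c) and (d). Substituting them into (A.3) gives $\tilde z$. ∎

Let $\mathbf B$ denote the tensor product of centered cubic B-splines. Its integer translates are nonnegative and sum to one.

**Lemma A.3.** *Let $G$ be as in (A3) and $0<\delta<1$. There are at most $C\log^2(2/\delta)$ functions $G_\iota$ with*

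$$\Big\|G-\sum_\iota G_\iota\Big\|_{L^2}\le C\log^2(2/\delta)\sqrt\delta.$$

*Each has a scale $\varepsilon\le1$ and an amplitude $A$ such that*

$$G_\iota=\sum_{j\in\Lambda_\iota}c_j\mathbf B(\cdot/\varepsilon-j),\qquad|c_j|\le CA,\qquad|\Lambda_\iota|\le C\frac{\varepsilon^{\alpha-D}}A,\tag{A.4}$$

*where $|j|\le C/\varepsilon$, $\varepsilon^\alpha\le A\le1$, and $A\varepsilon^\alpha\ge\delta$.*

*Proof.* For $\varepsilon=2^{-m}$, put $S_mG=\sum_j\bar G_{mj}\mathbf B(\cdot/\varepsilon-j)$. Here $\bar G_{mj}$ is the mean of $G$ over the cube of side $\varepsilon$ centered at $\varepsilon j$. Put $S_{-1}G=0$.

By (3.1), $\|G-S_mG\|_{L^1}\le C\varepsilon^\alpha$. Since both functions are bounded, also $\|G-S_mG\|_{L^2}^2\le C\varepsilon^\alpha$. Stop at the first $m$ with $\varepsilon^\alpha\le\delta$.

The cubic B-spline has refinement mask $\frac18(1,4,6,4,1)$. Hence $S_mG-S_{m-1}G=\sum_jc_j\mathbf B(\cdot/\varepsilon-j)$, where, for $m\ge1$, $c_j$ is $\bar G_{mj}$ minus a convex combination of nearby means of level $m-1$. By (3.1),

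$$|c_j|\le2M,\qquad\sum_j|c_j|\le C\varepsilon^{\alpha-D}.$$

For $m=0$, these bounds follow from the boundedness and compact support of $G$.

For each dyadic $A\in(\varepsilon^\alpha,1]$, group the terms with $MA<|c_j|\le2MA$. Put the remaining nonzero terms, at most $C\varepsilon^{-D}$ in number, into one group with $A=\varepsilon^\alpha$. Every group satisfies (A.4) and has squared $L^2$ norm at most $CA\varepsilon^\alpha$. There are at most $C\log^2(2/\delta)$ groups over all levels. Discarding those with $A\varepsilon^\alpha<\delta$ proves the lemma. ∎

*Proof of Theorem 3.1.* Apply Lemma A.3 with $\delta=n^{-2/\theta}$. Fix one function $G_\iota$, with scale $\varepsilon$, amplitude $A$, and support $S$. Assign to it the flow accuracy $\eta$ and the resolution $h$ given by

$$\eta=\varepsilon\Big(\frac\delta{A\varepsilon^\alpha}\Big)^{1/2},\qquad h=\eta^{1/s}.$$

We have $\eta\le\varepsilon$ and $\eta\le h\le1$. Since $A\le1$ and $\varepsilon\ge\delta^{1/\alpha}$, also $\eta\ge\delta^{1/\alpha}$.

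*Step 1: counting.* By (A.4), both $|\Lambda_\iota|$ and the number of cubes of side $\eta$ needed to cover $S$ are at most

$$N'=C\eta^{-D}\varepsilon^\alpha/A.$$

We have $\varepsilon^\alpha/A\le1$ and, because $\alpha\le1$,

$$\frac{\varepsilon^\alpha}A=\frac{\varepsilon^{2\alpha}}\delta\Big(\frac\eta\varepsilon\Big)^2\le\frac{\eta^{2\alpha}}\delta.$$

Define $\lambda\in[1/(2\alpha),1/\alpha]$ by $\delta^\lambda=\min\{\eta,\delta^{1/(2\alpha)}\}$. Use the second bound if $\eta\le\delta^{1/(2\alpha)}$ and the first otherwise. In both cases,

$$N'\le C\delta^{-\nu(\lambda)}\le Cn^2,\qquad h^{-1}\le\delta^{-\lambda/s}.$$

In particular, $G_\iota$ is regular by Lemma A.1(c).

Enlarge $C_0$ so that Lemma A.2 applies to the vector $\Psi-y$, and put

$$E_0=\{x\in[0,1]^d:\operatorname{dist}(\Psi(x),S)\le C_0h\}.$$

The flow is Lipschitz and $\eta\le h$. So, by (3.4), the number of cubes of side $h$ needed to cover $E_0$ is at most

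$$C\min\{N'/h,\ h^{-d}\}\le C\delta^{-\min\{\nu(\lambda)+\lambda/s,\ d\lambda/s\}}\le Cn^2.$$

*Step 2: transporting one part.* Let $\zeta$ be the sum of those $d$-variate translates $\mathbf B(x/h-j)$ whose supports meet $E_0$. It is realizable and equals one on $E_0$. Apply Lemma A.2 to $\Psi-y$ on $E=\operatorname{supp}\zeta\cap[0,1]^d$. This gives a realizable $\tilde\Psi$ with

$$|\tilde\Psi-\Psi|\le C_0\eta,\qquad|\tilde\Psi_\beta|\le C_0\eta\qquad\text{on }E.$$

The function $H_\iota=\zeta\,G_\iota(\tilde\Psi)$ is realizable.

On $E\setminus E_0$, we have $\tilde\Psi\notin S$. Therefore $H_\iota=G_\iota(\tilde\Psi)$ throughout $E$. Outside $E$, both $H_\iota$ and $G_\iota(\Psi)$ vanish. Since $|\nabla G_\iota|\le CA/\varepsilon$, the difference $H_\iota-G_\iota(\Psi)$ is bounded everywhere on $[0,1]^d$, and its derivative along $\beta$ almost everywhere, by

$$C\frac{A\eta}\varepsilon\,\mathbf 1_{\{\operatorname{dist}(\Psi,S)\le C_0\eta\}}.$$

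The $C_0\eta$-neighborhood of $S$ has measure at most $C|\Lambda_\iota|\varepsilon^D\le C\varepsilon^\alpha/A$. Hence (3.3) yields

$$\|H_\iota-G_\iota(\Psi)\|_*^2\le C\frac{A^2\eta^2}{\varepsilon^2}\,\frac{\varepsilon^\alpha}A=C\delta.$$

Summing over $\iota$ and using Lemma A.3, we obtain a realizable $H=\sum_\iota H_\iota$ with

$$\|G(\Psi)-H\|_*\le C\ell^2\sqrt\delta.$$

*Step 3: reaction and source.* At $\lambda=1/(2\alpha)$ we have $\nu(\lambda)=D\lambda$, so $\theta\ge d/(2\alpha s)\ge d/(2s)$. Thus Lemma A.2 applies on all of $[0,1]^d$ with $h=\delta^{1/(2s)}$. It gives realizable $\tilde a$ and $\tilde w$ whose errors, in value and in derivative along $\beta$, are at most $C\sqrt\delta$.

The function $v^*=\tilde w+\tilde aH$ is realizable. By (3.2),

$$u-v^*=(w-\tilde w)+(a-\tilde a)G(\Psi)+\tilde a\,\big(G(\Psi)-H\big).$$

The functions $G$, $\tilde a$, and $\tilde a_\beta$ are bounded, and $G(\Psi)_\beta=0$. Also $\int_{\Gamma_-}|\beta\cdot\mathbf n|\le C$ by (A2). Therefore

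$$\|u-v^*\|_*\le C\ell^2\sqrt\delta=C\ell^2n^{-\kappa}.$$

Realizability with $k=2$ gives a network of depth at most some $L_0$, with at most $n\ell^C$ neurons, that satisfies the same estimate. Increasing its depth to $L$ costs at most $2L$ neurons.

Finally, let a budget $\bar n\ge4L$ be given. If $\bar n$ is large, choose $n\asymp\bar n/(\log\bar n)^C$ with $n\ell^C\le\bar n/2$. If $\bar n$ is bounded, use $v=0$. In both cases some $v\in\mathcal M(L,\bar n)$ satisfies $\|u-v\|_*\le C(\log\bar n)^C\bar n^{-\kappa}$. ∎
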